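# A Doubly Exponential Lower Bound for Newton Continuation of All Zeros along Arbitrary Homotopies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give sparse integer systems in $n$ unknowns, with only simple zeros and coefficients of $n^{O(1)}$ bits, for which Newton continuation of all the zeros takes $2^{2^{\Omega(n)}}$ steps. The homotopy is arbitrary among systems of the same size and degree. So is the start system, unless it is almost linearly equivalent to the target. Steps use no predictor, and each may be certified in a norm of its own. For the projective $\alpha$-test we also show that the best homotopy can need a number of steps almost linear in the condition number, and that every homotopy can be slow on all but an arbitrarily small fraction of the zeros.

## 1. INTRODUCTION AND MAIN RESULTS

This note concerns the cost of solving a polynomial system

$$f\colon \mathbb C^n\to\mathbb C^n,\qquad \deg f_i\le d,$$

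by continuation. When convenient we homogenize all equations to degree $d$ and identify $x$ with $(1,x)\in\mathbb C^{n+1}$. For a homogeneous system $g$ let

$$\beta(g,x)=\|x\|^{-1}\big\|(Dg(x)|_{x^\perp})^{-1}g(x)\big\|,$$

$$\gamma(g,x)=\max\Big(1,\ \|x\|\max_{j\ge2}\Big\|(Dg(x)|_{x^\perp})^{-1}\frac{D^jg(x)}{j!}\Big\|^{1/(j-1)}\Big),$$

and $\alpha=\beta\gamma$. If $\alpha(g,x)\le\alpha_0=1/137$, the projective Newton sequence from $x$ converges quadratically to a zero $\zeta$ of $g$. We then call $x\to\zeta$ an *$\alpha$-step* for $g$. The Newton continuation sequences of Dedieu and Smale [10] are the chains of such steps.

We also use a notion that involves no norm. For $x,\zeta\in\mathbb C^n$, call $x\to\zeta$ a *regular step* for $g$ if $g(\zeta)=0$ and

$$\det Dg(\zeta+\lambda(x-\zeta))\ne0\qquad\text{for all }\lambda\in\mathbb C,\ |\lambda|\le 1/10 .$$

This holds whenever $Dg$ is invertible on a ball centered at $x$, for some complex norm, and $\zeta$ lies within $9/10$ of its radius. In particular it follows from Smale's affine test $\alpha\le1/8$ [16] in any such norm.

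Fix one of the two kinds of step. A set $Z$ of zeros of $f$ is *reached from $g$ in $k$ steps* if (a) or (b) below holds. All systems have $n$ equations of degree at most $d$ in $n$ unknowns.

**(a)** There are systems $g_0=g,g_1,\dots,g_k=f$ and, for each $\zeta\in Z$, simple zeros $\zeta_i$ of $g_i$ with $\zeta_k=\zeta$, such that $\zeta_{i-1}\to\zeta_i$ is a step for $g_i$.

**(b)** There are systems $g_t$, $0\le t\le1$, with $g_0=g$ and $g_1=f$ and, for each $\zeta\in Z$, a continuous path $\zeta_t$ of simple zeros of $g_t$ with $\zeta_1=\zeta$. Each path has its own subdivision $0=t_0<\dots<t_j=1$, $j\le k$, such that $\zeta_{t_{i-1}}\to\zeta_t$ is a step for $g_t$ whenever $t_{i-1}<t\le t_i$.

The intermediate systems may be chosen with full knowledge of the zeros of $f$, but they are common to all of $Z$. Steps are unchanged when $g$ is multiplied by an invertible matrix. We therefore measure the distance to be covered by

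$$\delta(g,f)=\min_{A\in\mathbb C^{n\times n}}\frac{\|Ag-f\|}{\|f\|}\in[0,1],$$

where the norm of a polynomial or system is the sum of the moduli of its coefficients. We write $\mu(f)$ for the largest normalized condition number [5] of a zero of $f$.

Upper bounds for continuation are well developed. Shub [15] bounds the number of steps by a length in the condition metric, and polynomial average bounds are proved in [2, 7, 13]. For fixed $n$ and $d$, Bürgisser and Cucker [7] show that a random linear homotopy takes $O(\mu(f)^2)$ steps in the mean. Beltrán and Shub [3] show that any one zero can be reached in $O(1+\log\mu(f))$ steps, along a path built from that zero. This suggests that well chosen homotopies could be exponentially faster than the usual ones; see [4, Section 7].

Much less is known about lower bounds valid for all paths. Dedieu and Smale [10] prove one that is linear in the degree. Their second bound grows as the zeros approach critical points, but it is large only for sequences that stay near such points. The lower bound for the condition length given by [3, 15] is logarithmic in $\mu$. The exponential bounds of [9] concern a different model, robust elimination. We show that the target alone can force every homotopy to stay near singular systems.

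Let $\ell\ge2$, $m=2^\ell$, and let $M\ge8$ be an integer. A *block* is the following system in $u_1,\dots,u_{\ell+2},y_1,\dots,y_\ell$, where $u_0=1$:

$$\begin{aligned}
&u_i^2-u_i+u_{i-1}^2/M, && 1\le i\le \ell+2,\\
&y_1^2-(u_\ell+u_{\ell+1}+u_{\ell+2}),\\
&y_i^2-y_{i-1}, && 2\le i\le\ell .
\end{aligned}$$

Let $F$ consist of three blocks in disjoint variables, so that $n=6\ell+6$ and $m=2^{n/6-1}$. Put

$$f=F\circ\Psi,\qquad \Psi_i(x)=x_i^q-5+\eta\sum_{j=1}^n x_j^{\,j},\qquad d=2q. \tag{1}$$

Below, $a$ and $c$ are suitable universal positive integers and $M_0=2^{n^c}$.

**THEOREM 1.** *Let $\ell$ be sufficiently large, $q=n+1$, $\eta=2^{-n^a}$ and $M\ge M_0$. The system (1) has $d^n$ simple zeros. If they are all reached from a system $g$ in $k$ regular steps, then*

$$k\ \ge\ M^{2^{n/7}}\,\delta(g,f).$$

For $\alpha$-steps, quadratic equations suffice.

**THEOREM 2.** *Let $\ell\ge2$, $q=1$, $\eta=0$ and $M\ge M_0$. The system (1) has $2^n$ simple zeros and $\mu(f)\le C_nM^{m-1}$, with $C_n$ depending only on $n$. If the zeros are all reached from a system $g$ in $k$ $\alpha$-steps, then*

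$$k\ \ge\ (M/M_0)^{m-3}\,\delta(g,f).$$

**COROLLARY 1.** *In either theorem take $n$ large and $M=2M_0$, and clear denominators. Each equation of $f$ then has $O(n^2)$ terms, with integer coefficients of $n^{O(1)}$ bits. Let $g$ have integer coefficients of at most $2^{n/8}$ bits, and suppose that its equations do not span the same space as those of $f$. Then reaching all zeros of $f$ from $g$ takes at least $2^{2^{n/7}}$ steps of the corresponding kind.*

*Remark 1.* The corollary applies to the start system $x_i^d-1$. The number of zeros is only $2^{O(n\log n)}$, so the mean number of steps per zero is also doubly exponential.

Our third theorem bears on the search for a single zero.

**THEOREM 3.** *For every $\theta\in(0,1)$ there are $n$, an integer quadratic system $f^0$ in $n$ unknowns, and $e\in\mathbb Z^n$ with the following property. For all large integers $M$, the system $f=f^0-e/M$ has $2^n$ simple zeros and $\mu(f)=O(M)$. If some set of at least $\theta2^n$ of these zeros is reached from a system $g$ in $k$ $\alpha$-steps, then*

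$$k\ \ge\ M^{\theta/5}\,\delta(g,f).$$

*Remark 2.* By [3], each zero of this system has a homotopy of its own with $O(\log M)$ steps. Suppose instead that a homotopy of nonsingular systems is chosen first, with $\delta(g,f)$ bounded below, and that the start zero is then drawn uniformly. With probability at least $1-\theta$, the number of $\alpha$-steps is exponential in the bit size of $f$.

**THEOREM 4.** *For all $n,d$ there is $C$ such that the zeros of any system $f$ with $d^n$ simple projective zeros are all reached, from some $g$ with $\mu(g)\le C$, in at most $C\mu(f)$ $\alpha$-steps.*

*Remark 3.* Fix $n$ in Theorem 2 and let $M\to\infty$. Then $f$ tends to a singular system with independent equations. By compactness, $\delta(g,f)$ stays bounded below if $\mu(g)$ stays bounded. The best homotopy from such a $g$ thus takes $\Omega(\mu(f)^{1-2/(m-1)})$ steps. Hence no exponent smaller than $1$ is valid for all $n$ in Theorem 4.

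These are worst-case results for steps that start at the previous zero. They do not cover predictors of higher order, such as those of [12], or nonlinear changes of variables.

The proofs rest on a closed chain of implications. Many zeros packed along a smooth curve make the derivative nearly singular, so these zeros move slowly. If there are enough such clusters, they determine the system, and so the curves remain smooth. The use of repeated squaring to produce very small numbers is classical; see [8] for the size of zeros and [14] for the conditioning of integer systems. From alpha-theory we need [10, Proposition 2]: there is a universal $c_0$ such that every $\alpha$-step $x\to\zeta$ for $g$ satisfies

$$d_R(x,\zeta)\,\gamma(g,\zeta)\le c_0, \tag{2}$$

where $d_R$ is the Riemannian distance in projective space.

## 2. PROOFS OF THEOREMS 1 AND 2

In this section $A\lesssim B$ means $A\le 2^{n^K}B$ for a universal $K$, and $C$ denotes quantities with $1\le C\lesssim1$ that do not depend on $M$. Up to the end of Proposition 2, these constants do not depend on $\eta$ either. We choose $a$ so that $\eta$ is small enough for that part of the argument. Later constants may depend on $a$, and $c$ is chosen last.

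We use the inverse function theorem in the following form. Suppose that $D\Phi$ and $D^2\Phi$ have norm $\lesssim1$ on the unit ball about $p$, and that $\|D\Phi(p)^{-1}\|\lesssim1$. Then $\Phi$ maps a neighborhood of $p$ biholomorphically onto a ball of radius $\gtrsim1$ about $\Phi(p)$. This neighborhood contains a ball of radius $\gtrsim1$ about $p$.

We first locate the zeros. In a block, given $u_{i-1}\in(0,1]$, the equation for $u_i$ has one root in $[u_{i-1}^2/M,\,2u_{i-1}^2/M]$, and the other root is one minus this. Hence $M^{1-2^i}\le u_i<1$, and $u_i$ is within $2/M$ of $0$ or $1$. With $w=u_\ell+u_{\ell+1}+u_{\ell+2}$, the remaining equations say

$$y_i=y_\ell^{\,2^{\ell-i}},\qquad y_\ell^{\,m}=w\ge M^{1-m}. \tag{3}$$

Thus $F$ has $2^n$ distinct zeros, with coordinates of modulus at most $2$.

If the small root is taken for every $u_i$, then $u_i\le(2/M)^{2^i-1}$ and $w\le2u_\ell$. We call the $m$ resulting zeros the *cluster* of the block. They have $y_\ell=b\omega$ with $\omega^m=1$, where

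$$M^{-1}\le b\le 2M^{-1+1/m}. \tag{4}$$

All their coordinates have modulus at most $2b$.

Let $\Psi^0$ be $\Psi$ with $\eta=0$. It has $q^n$ inverse branches on the polydisc of radius $3$. Their values are at mutual distance $\gtrsim1$, and $D\Psi^0$ and its inverse have norm $\lesssim1$ there. For small $\eta$ the same holds for $\Psi$, whose branches differ from those of $\Psi^0$ by $\lesssim\eta$. So $f$ has $(2q)^n$ distinct zeros, and they are simple by Bézout's theorem.

Let $F^0$ be $F$ with $1/M$ replaced by $0$. Let $I$ be the set of zeros of one block of $F^0$ at which $(u_\ell,u_{\ell+1},u_{\ell+2})\ne0$. Put

$$S=(\{0\}\times I\times I)\cup(I\times\{0\}\times I)\cup(I\times I\times\{0\}),\qquad X=(\Psi^0)^{-1}(S).$$

At $p\in X$, call the block in which $\Psi^0(p)$ vanishes *active*. Take the cluster in the active block and the nearest zero in each other block, and apply the branch of $\Psi^{-1}$ that belongs to $p$. This gives a set $Z_p$ of $m$ zeros of $f$, at distance $\lesssim b+\eta$ from $p$ and at mutual distance $\gtrsim b$. Let $Z=\bigcup_pZ_p$. Fix $r$ with $b\lesssim r\le b$ such that distinct points of each $Z_p$ are more than $2r$ apart.

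For $s\le r$, we say that a system $g$ is *$s$-close* if for every $\zeta\in Z$ it has a simple zero $\zeta'$ with $\|\zeta'-\zeta\|\le s$. The theorems will follow from three propositions about such systems.

**PROPOSITION 1.** *If $g$ is $s$-close, there is an invertible matrix $A$ with $\|Ag-f\|\lesssim s$.*

The proof uses an interpolation lemma. Let $R$ be the span of the monomials of degree at most $d$ other than $x_1^d,\dots,x_n^d$.

**LEMMA 1.** *For $P\in R$ we have $\|P\|\lesssim\max_X|P|$.*

*Proof.* Assume $\max_X|P|\le1$. Write

$$P(x)=\sum_{0\le\beta_i<q}x^\beta\,Q_\beta(\Psi^0(x)).$$

By the definition of $R$, each $Q_\beta$ is multilinear of degree at most $2$. The set $X$ is stable under multiplication of the coordinates by $q$th roots of unity, and $|x_i|\ge1$ on $X$. Averaging against characters gives $|Q_\beta|\le1$ on $S$.

Every monomial of $Q_\beta$ omits one of the three blocks. It is therefore enough to bound the coefficients of a multilinear $Q$ of degree at most $2$, in two blocks, with $|Q|\le1$ on $I\times I$.

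Fix the $u$-variables. As in (3), the multilinear monomials in the $y$-variables of a block are distinct powers $y_\ell^j$ with $j<m$. Here $y_\ell$ runs over the $m$th roots of $1$, $2$ or $3$. Averaging again, we see that the coefficient of each $y$-monomial has modulus at most $1$.

This coefficient is a multilinear polynomial of degree at most $2$ in the $u$-variables. We have bounded it at the points of the Boolean cube where neither triple $(u_\ell,u_{\ell+1},u_{\ell+2})$ is zero. Its alternating sum over the eight values of a triple vanishes, so it is bounded by $49$ on the whole cube. Its coefficients are then bounded by $4\cdot49$. ∎

*Proof of Proposition 1.* The coefficients of the $x_j^d$ in the $f_i$ form a unipotent triangular matrix. Hence each linear combination $h$ of the $g_i$ can be written uniquely as

$$h=\sum_i\lambda_if_i+P,\qquad P\in R.$$

For $\zeta\in Z_p$ we have $h(\zeta')=0$ and $\|f(\zeta')\|\lesssim s$, so $|P(\zeta')|\lesssim s\|\lambda\|$. Consequently

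$$|P(p)|\lesssim s\|\lambda\|+(b+\eta)\|P\|.$$

Since $b$ and $\eta$ are small, Lemma 1 gives $\|P\|\lesssim s\|\lambda\|$. In particular the map $h\mapsto\lambda$ is injective. The $g_i$ are linearly independent because $g$ has a simple zero, so this map is bijective. The preimages of the standard basis vectors are the components of $Ag$. ∎

From now on an $r$-close system is normalized so that $\|g-f\|\lesssim b$. We write $\sigma(g,x)$ for the least singular value of the affine derivative $Dg(x)$.

**PROPOSITION 2.** *If $g$ is $r$-close, then $\sigma(g,\zeta')\le(Cb)^{m-1}$ for every $\zeta\in Z$.*

*Proof.* Fix $p\in X$. Let $g_*$ be the component of $g$ that corresponds to the equation $y_1^2-w$ of the active block, and let $\hat g$ consist of the other components. Let $\psi$ be the component of $\Psi$ that gives $y_\ell$ in the active block. Put $\Phi=(\hat g,\psi)$.

First replace $g$ by $F^0\circ\Psi^0$ and $\Psi$ by $\Psi^0$, and compute the derivative at $p$ in the coordinates $(u,y)$. In the active block its rows are

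$$-du_1,\dots,-du_{\ell+2},\ -dy_1,\dots,-dy_{\ell-1},\ dy_\ell .$$

In the other blocks it is triangular, with bounded entries and with diagonal entries of modulus at least $1$. Its inverse thus has norm $\lesssim1$. The replacement changes $\Phi$ by $\lesssim b+\eta$. Hence

$$\|D\Phi(p)^{-1}\|\lesssim1,\qquad \|\Phi(p)\|\lesssim b+\eta .$$

By the inverse function theorem, $\xi(z)=\Phi^{-1}(0,z)$ is defined for $|z|\le r_0$, where $1\ge r_0\gtrsim1$. The $m$ distinct zeros $\zeta'$, $\zeta\in Z_p$, lie in the neighborhood where $\Phi$ is injective. So they are points $\xi(z_1),\dots,\xi(z_m)$, and $|z_j|=|\psi(\zeta')|\lesssim b$.

The holomorphic function $\varphi=g_*\circ\xi$ has modulus $\lesssim1$ and vanishes at the $z_j$. By the maximum principle,

$$\varphi(z)=\chi(z)\prod_{j}(z-z_j),\qquad |\chi|\lesssim(2/r_0)^m .$$

Therefore

$$\|Dg(\xi(z_j))\,\xi'(z_j)\|=|\varphi'(z_j)|\le(Cb)^{m-1}.$$

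Finally $\|\xi'(z_j)\|\gtrsim1$, because $\psi(\xi(z))=z$. ∎

**PROPOSITION 3.** *Let $g$ be $r$-close, let $\zeta\in Z$, and let $x\to\zeta'$ be a step for $g$.*

(i) *For an $\alpha$-step in the setting of Theorem 2, we have $x\in\mathbb C^n$ and $\|x-\zeta'\|\le(Cb)^{m-1}$.*

(ii) *For a regular step in the setting of Theorem 1, we have $\|x-\zeta'\|\le20\,M^{-(m-1)/(2nd)}$.*

Part (ii) depends on the fact that the level sets of $\Psi_i$ contain no lines. This is the purpose of the term in $\eta$.

**LEMMA 2.** *In the setting of Theorem 1, let $\|x\|_\infty\le8$ and $\|v\|=1$. For each $i$, the polynomial $\lambda\mapsto\Psi_i(x+\lambda v)$ has a coefficient of modulus $\gtrsim1$.*

*Proof.* Put $T=2n9^n$ and choose $j$ maximizing $T^j|v_j|$. Then $|v_j|\ge T^{-n}/\sqrt n$, and $|v_k|\le|v_j|/T$ for $k>j$. The coefficient of $\lambda^j$ in $\sum_k(x_k+\lambda v_k)^k$ is

$$v_j^j+\sum_{k>j}\binom kj x_k^{k-j}v_k^j .$$

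Its modulus is at least $|v_j|^j/2$. Put $\tau=\eta|v_j|^j/2$, so that $\tau\gtrsim1$.

The coefficient of $\lambda^j$ in $(x_i+\lambda v_i)^q$ has modulus at most $9^q|v_i|$. If this is at most $\tau/2$, the coefficient of $\lambda^j$ in $\Psi_i(x+\lambda v)$ has modulus at least $\tau/2$. Otherwise $|v_i|\gtrsim1$, and we use the coefficient of $\lambda^q$, which is $v_i^q$ since $q>n$. ∎

*Proof of Proposition 3.* (i) Let $\sigma=\sigma(g,\zeta')$, and take a unit row vector $\lambda$ with $\|\lambda Dg(\zeta')\|=\sigma$. Let $G$ be the homogenization of $g$, and let $z=(1,\zeta')$. Since $DG(z)z=0$, we have $\|\lambda DG(z)\|\le\sigma\|z\|$. As $G$ is quadratic,

$$G(v)=DG(z)\,(DG(z)|_{z^\perp})^{-1}\tfrac12D^2G(z)(v,v).$$

Hence

$$|\lambda G(v)|\le\sigma\,\gamma(g,\zeta')\qquad\text{for all unit }v\in\mathbb C^{n+1}. \tag{5}$$

The matrix of the coefficients of the $x_j^2$ in the $g_i$ differs from the identity by $\lesssim b$. Some coordinate vector $v$ therefore makes the left side of (5) at least $1/(2\sqrt n)$. By (2), $d_R(x,\zeta')\lesssim\sigma$. Since $\|\zeta'\|\lesssim1$, Proposition 2 gives the claim.

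(ii) Write $x-\zeta'=\rho v$ with $\rho>0$ and $\|v\|=1$. The derivative of $F$ is triangular, so

$$\det Df=\det D\Psi\ \prod_u(2\Psi_u-1)\ \prod_y2\Psi_y,$$

where the products run over the $u$-variables and the $y$-variables. Restrict this identity to the line $\zeta'+\lambda v$.

The Mahler measure of a polynomial in $\lambda$ is the geometric mean of its modulus on $|\lambda|=1$. It is multiplicative. It is at least the modulus of the constant term, and at least $2^{-\deg}$ times the modulus of any coefficient.

The factors $\det D\Psi$ and $2\Psi_u-1$ have modulus $\gtrsim1$ at $\lambda=0$. Lemma 2 applies to the factors $\Psi_y$. It follows that the maximum of $|\det Df(\zeta'+\lambda v)|$ on $|\lambda|=1$ is $\gtrsim1$. Since $\|g-f\|\lesssim b$, the same is true of

$$J(\lambda)=\det Dg(\zeta'+\lambda v).$$

On the other hand $|J(0)|\lesssim\sigma(g,\zeta')$. The polynomial $J$ has degree at most $nd$, and it has no root in $|\lambda|\le\rho/10$. Factoring it gives

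$$\max_{|\lambda|=1}|J|\le|J(0)|\,(1+10/\rho)^{nd}.$$

By Proposition 2 and (4), for $M\ge M_0$,

$$(1+10/\rho)^{nd}\ge(Cb)^{1-m}\ge M^{(m-1)/2}.$$

As $M^{(m-1)/(2nd)}\ge2$, this proves (ii). ∎

The next lemma turns short steps into a lower bound. It holds for any target system and for both kinds of step.

**LEMMA 3.** *Let $Z\subset\mathbb C^n$ be a finite set of zeros of $f$, and let $r,\rho>0$. Suppose that, whenever a system has a simple zero $\zeta'$ within $r$ of each $\zeta\in Z$, all its steps ending at one of the $\zeta'$ have length at most $\rho$. If $Z$ is reached from $g$ in $k$ steps and $2k\rho<r$, then $g$ has a simple zero within $k\rho$ of each $\zeta\in Z$.*

*Proof.* In case (a), descending induction on $i$ gives $\|\zeta_i-\zeta\|\le(k-i)\rho$ for all $\zeta\in Z$ at once.

In case (b), let $t^*$ be the least number such that $\|\zeta_t-\zeta\|\le r$ for all $t\in[t^*,1]$ and all $\zeta\in Z$. Steps ending at these times have length at most $\rho$.

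Suppose $t^*>0$. For a given $\zeta$, choose $i$ with $t_{i-1}<t^*\le t_i$. Then $\zeta_{t_{i-1}}$ is within $\rho$ of $\zeta_{t^*}$ and within $k\rho$ of $\zeta$. So $\|\zeta_{t^*}-\zeta\|<r$ for every $\zeta$, and by continuity $t^*$ is not least. Thus $t^*=0$, and $\|\zeta_0-\zeta\|\le k\rho$. ∎

*Proofs of Theorems 1 and 2.* Let $\rho$ be the bound in Proposition 3. By Lemma 3, either $2k\rho\ge r$ or the start system is $k\rho$-close. In the second case Proposition 1 gives $\delta(g,f)\lesssim k\rho$. Since $\delta\le1$ and $b\lesssim r\le1$, in both cases

$$k\gtrsim \delta(g,f)\,b/\rho. \tag{6}$$

In Theorem 1, (4) and (6) give

$$k\ge\delta(g,f)\,M^{(m-1)/(2nd)-2}.$$

The exponent exceeds $2^{n/7}$ when $n$ is large.

In Theorem 2 they give

$$k\ge\delta(g,f)\,(Cb)^{2-m}\ge\delta(g,f)\,(2C)^{2-m}M^{m-3}.$$

This is the stated bound once $M_0\ge(2C)^2$, because $m\ge4$. Finally, by (3), the Jacobian determinant of a block at any of its zeros has modulus $\gtrsim w^{(m-1)/m}\ge M^{1-m}$. The inverse of the block diagonal matrix $Df$ thus has norm $\lesssim M^{m-1}$. The zeros and the coefficients are bounded, so $\mu(f)\le C_nM^{m-1}$. ∎

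*Proof of Corollary 1.* The number and size of the coefficients can be read from (1). The $g_j$ are independent, and some $f_i$ lies outside their span. Its squared Euclidean distance from that span is a ratio of two positive integer Gram determinants. By Hadamard's inequality this ratio is at least $\prod_j\|g_j\|^{-2}$. Hence

$$\delta(g,f)\ge2^{-n2^{n/8}-n^{O(1)}},$$

and we apply the theorems. ∎

## 3. PROOFS OF THEOREMS 3 AND 4

For Theorem 3, every positive fraction of the zeros has to determine the system. We obtain this from blocks whose zeros are in uniform position.

**PROPOSITION 4.** *Let $\nu\ge m\ge4$ be integers and $N=\binom{\nu+2}{2}$. There is an integer system $B$ of $\nu$ quadrics in $\nu$ unknowns, with no zero at infinity, such that:*

(i) *the origin is a zero of multiplicity $m$, and $DB(0)$ has rank $\nu-1$;*

(ii) *the other $2^\nu-m$ zeros are simple;*

(iii) *a polynomial of degree at most $2$ outside the span of $B$ vanishes at fewer than $N$ of the simple zeros.*

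We use two classical results.

* *Uniform position* [1, Chap. III, §1]. The monodromy group of a general hyperplane section of an irreducible complex projective curve is the full symmetric group.
* *Cayley–Bacharach* [11, Theorem CB7]. Let $\Gamma$ and $Y$ be residual subschemes in a complete intersection of $\nu$ quadrics in $\mathbb P^\nu$. If $\Gamma$ imposes independent conditions on forms of degree $\nu-3$, then every quadric containing $Y$ contains the whole intersection.

*Proof.* Let $\Gamma$ be the subscheme $z^m=0$ of the curve $(z,z^2,\dots,z^\nu)$. Let $V$ be the space of polynomials of degree at most $2$ that vanish on $\Gamma$. It contains $x_ix_j-x_{i+j}$ for $i+j<m$, it contains $x_ix_j$ for $i+j\ge m$, and it contains $x_i$ for $i\ge m$. So its base scheme in $\mathbb P^\nu$ is $\Gamma$, and its differentials at the origin span a space of dimension $\nu-1$.

By Bertini's theorem, $\nu-1$ general members of $V$ define a smooth curve. Being a complete intersection of quadrics, this curve is connected and lies in no hyperplane. The space $V$ contains the products of $x_m$ with all affine functions, so it maps the curve birationally onto its image. A further general member of $V$ cuts out $\Gamma$ and a set $Y$ of $2^\nu-m$ simple affine points. This gives (i) and (ii).

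The set $Y$ corresponds to a general hyperplane section of the image curve. By uniform position, all subsets of $Y$ of a given size impose the same number of conditions on quadrics. A quadric through $N$ points of $Y$ therefore contains $Y$. The scheme $\Gamma$ imposes independent conditions already on linear forms, so by Cayley–Bacharach such a quadric lies in the span of $B$. This gives (iii).

The systems satisfying (i)–(iii) and having no zero at infinity thus form a dense constructible subset of $V^\nu$. Since $V$ is defined over $\mathbb Q$, this subset has a rational point. ∎

Given $\theta$, choose integers $m$, $\nu$ and $L$, in this order, with $\nu\ge m$ and

$$m>60/\theta,\qquad \varepsilon:=(N+m)2^{-\nu}<\theta/8,\qquad(1-m2^{-\nu})^L\le\theta/4 .$$

Let $f^0$ consist of $L$ copies of $B$ in disjoint variables, so that $n=L\nu$. Weight the zeros of $f^0$ in proportion to their multiplicities. Under this probability measure the blocks are independent. In one block, a polynomial of degree at most $2$ outside the span of $B$ vanishes with probability at most $\varepsilon$.

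**LEMMA 4.** *A polynomial $h$ of degree at most $2$ outside the span of $f^0$ vanishes with probability at most $2\varepsilon$.*

*Proof.* The quadratic parts of the $B_i$ are independent, since $B$ has no zero at infinity. In particular the span of $B$ contains no nonzero affine function.

Suppose first that $h$ contains a monomial $x_ix_j$ with variables from different blocks. Regard $h$ as a polynomial in the block of $x_i$, the other blocks being fixed. Its quadratic part does not depend on them. It can therefore lie in the span of $B$ for only one value of the coefficient of $x_i$. That coefficient is an affine function involving $x_j$, so it takes this value with probability at most $\varepsilon$. Otherwise $h$ vanishes with conditional probability at most $\varepsilon$.

If there is no such monomial, $h$ is a sum of polynomials in separate blocks. If each summand is constant modulo the span of $B$, then $h$ is a nonzero constant on the zeros. If some summand is not, we condition on the other blocks and obtain the bound $\varepsilon$. ∎

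*Proof of Theorem 3.* Constants may now depend on $\theta$ and $f^0$, but not on $M$. Let $e$ consist of $L$ copies of an integer vector $e'$ outside the image of $DB(0)$, and put $b=M^{-1/m}$.

Near the origin, the set $\{B\in\mathbb Ce'\}$ is a smooth curve tangent to $\ker DB(0)$. On it $B=\varphi\, e'$, where $\varphi$ vanishes to order $m$. So the multiple zero of $B$ splits into $m$ simple zeros of $B-e'/M$,

$$b\,\omega v+O(b^2),\qquad \omega^m=1,$$

where $v$ is a fixed vector spanning $\ker DB(0)$. At these zeros the inverse derivative is $O(b^{1-m})$. The other zeros move by $O(1/M)$. Hence $f$ has $2^n$ simple zeros and $\mu(f)=O(M)$.

A zero $p$ of $f^0$ with exactly $j$ blocks at the origin splits into $m^j$ zeros of $f$, indexed by $j$-tuples of $m$th roots of unity. Let $Z$ be the given set of zeros. Call $p$ *rich* if $j\ge1$ and $Z$ contains at least $\theta m^j/2$ of these zeros. The rich points have probability at least

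$$\theta-\theta/2-\theta/4>2\varepsilon .$$

Discard from $Z$ the zeros that do not come from rich points. There are finitely many possible index sets for $Z$, so the constants below can be taken independent of $Z$.

Let $R$ be a fixed complement of the span of $f^0$ among the polynomials of degree at most $2$. For large $M$ it is also a complement of the span of $f$. By Lemma 4, the maximum modulus on the rich points is a norm on $R$. This replaces Lemma 1 in the proof of Proposition 1. That proof now shows that a system $g$ with simple zeros $\zeta'$ within $s\le b$ of all $\zeta\in Z$ can be normalized so that

$$\|g-f\|=O(s). \tag{7}$$

Take such a $g$ with $s=r=c_1b$, where $c_1$ is a small constant. Fix a rich point $p$. The derivative $Df^0(p)$ has rank $n-j$. Choose $n-j$ components of $f^0$ with independent differentials at $p$. The same components of $g$ define a graph $\xi(z)$ over $p+\ker Df^0(p)$, where $z\in\mathbb C^j$ gives coordinates in the basis formed by the $j$ copies of $v$. By the implicit function theorem, $\xi$ is holomorphic and uniformly bounded on a ball of fixed radius.

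The zeros $\zeta'$ near $p$ are points $\xi(bz_\omega)$, with $z_\omega=\omega+O(b+c_1)$. Here $\omega$ ranges over a set $\Omega$ of density at least $\theta/2$ in the grid of roots of unity.

Put $\kappa=\lfloor\theta m/4\rfloor$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree less than $\kappa$ vanishes on at most a fraction $\kappa/m$ of the grid. So the maximum modulus on $\Omega$ is a norm on these polynomials. For small $c_1$ and $b$, the maximum modulus on the points $z_\omega$ is a uniformly equivalent norm.

Let $T$ be the Taylor polynomial of degree $\kappa-1$ of $g\circ\xi$ at $0$. Since $g(\xi(bz_\omega))=0$, we have $T(bz_\omega)=O(b^\kappa)$. All coefficients of $z\mapsto T(bz)$ are therefore $O(b^\kappa)$. It follows that

$$D(g\circ\xi)(bz_\omega)=O(b^{\kappa-1}).$$

As $\xi$ is a graph and $j\ge1$, this gives $\sigma(g,\zeta')=O(b^{\kappa-1})$.

The equations of $f^0$ are independent and $g$ is close to $f^0$. So the maximum over unit vectors of the left side of (5) is bounded below. By (2), every $\alpha$-step ending at $\zeta'$ has length at most $\rho=O(b^{\kappa-1})$.

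Lemma 3 and (7) now give, as in (6), that any start system $g$ satisfies

$$k\ge c_2\,\delta(g,f)\,b^{2-\kappa}=c_2\,\delta(g,f)\,M^{(\kappa-2)/m}$$

for some $c_2>0$. Since $(\kappa-2)/m\ge\theta/4-3/m>\theta/5$, the theorem follows for large $M$. ∎

*Proof of Theorem 4.* Constants here depend on $n$ and $d$. The function $\mu$ is continuous and semialgebraic on the nonsingular systems of norm $1$. By Hardt's theorem [6, Theorem 9.3.2], a continuous semialgebraic map is semialgebraically trivial over each piece of a finite semialgebraic partition of its target. In particular $\mu$ is trivial over some interval $[C_0,\infty)$.

If $\mu(f)\le C_0$, take $g=f$. Otherwise the trivialization gives a path $g_t$ ending at $f$, along which $\mu$ increases from $C_0$ to $\mu(f)$. These paths form one semialgebraic family. Their zero paths therefore have semialgebraic graphs of bounded complexity. In a fixed real algebraic embedding of projective space, each coordinate of a zero path has a bounded number of intervals of monotonicity. So each zero path has bounded length.

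By the standard estimates [5, Chap. 14], there is $c_3>0$ such that $x\to\zeta$ is an $\alpha$-step for $g_t$ whenever $\zeta$ is a zero of $g_t$ and $d_R(x,\zeta)\le c_3/\mu(g_t)$. Cutting each zero path into arcs of length at most $c_3/\mu(f)$ gives (b) with $k=O(\mu(f))$. ∎

## REFERENCES

1. Arbarello, E., Cornalba, M., Griffiths, P. A., and Harris, J. (1985), "Geometry of Algebraic Curves," Vol. I, Springer-Verlag, New York.
2. Beltrán, C., and Pardo, L. M. (2011), Fast linear homotopy to find approximate zeros of polynomial systems, *Found. Comput. Math.* **11**, 95–129.
3. Beltrán, C., and Shub, M. (2009), Complexity of Bezout's theorem. VII. Distance estimates in the condition metric, *Found. Comput. Math.* **9**, 179–195.
4. Beltrán, C., and Shub, M. (2012), The complexity and geometry of numerically solving polynomial systems, arXiv:1211.1528.
5. Blum, L., Cucker, F., Shub, M., and Smale, S. (1998), "Complexity and Real Computation," Springer-Verlag, New York.
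6. Bochnak, J., Coste, M., and Roy, M.-F. (1998), "Real Algebraic Geometry," Springer-Verlag, Berlin.
7. Bürgisser, P., and Cucker, F. (2011), On a problem posed by Steve Smale, *Ann. of Math.* **174**, 1785–1836.
8. Canny, J. (1988), "The Complexity of Robot Motion Planning," MIT Press, Cambridge, MA.
9. Castro, D., Giusti, M., Heintz, J., Matera, G., and Pardo, L. M. (2003), The hardness of polynomial equation solving, *Found. Comput. Math.* **3**, 347–420.
10. Dedieu, J.-P., and Smale, S. (1998), Some lower bounds for the complexity of continuation methods, *J. Complexity* **14**, 454–465.
11. Eisenbud, D., Green, M., and Harris, J. (1996), Cayley–Bacharach theorems and conjectures, *Bull. Amer. Math. Soc.* **33**, 295–324.
12. Guillemot, A., and Lairez, P. (2024), Validated numerics for algebraic path tracking, *in* "Proceedings of ISSAC 2024," ACM, New York.
13. Lairez, P. (2020), Rigid continuation paths. I. Quasilinear average complexity for solving polynomial systems, *J. Amer. Math. Soc.* **33**, 487–526.
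14. Malajovich, G. (1993), "On the Complexity of Path-Following Newton Algorithms for Solving Systems of Polynomial Equations with Integer Coefficients," Ph.D. thesis, University of California, Berkeley.
15. Shub, M. (2009), Complexity of Bezout's theorem. VI. Geodesics in the condition (number) metric, *Found. Comput. Math.* **9**, 171–178.
16. Smale, S. (1986), Newton's method estimates from data at one point, *in* "The Merging of Disciplines" (R. Ewing, K. Gross, and C. Martin, Eds.), Springer-Verlag, New York.
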